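# Exact Conic Reformulations of Robust DeePC with Hankel Structure: Minimal Block Size and Nonexistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust data-enabled predictive control (DeePC) with Hankel-structured noise is solved through one large linear matrix inequality (LMI). We establish limits on simplifying and extending this reformulation. Throughout, the inputs are exact, the tracking weight is $qI$, and the penalty on the initial outputs is $\lambda$. A reformulation is a lifted LMI description of the robust cost that is affine in the decision vector, the initial trajectory and the reference. Let $L=T_{\rm ini}+N$ be the depth of the Hankel matrices.

Under a single energy bound and for $\lambda=q$, every exact reformulation has a block of order at least $\lfloor L/2\rfloor+1$. Order $\lceil L/2\rceil+T_{\rm ini}+1$ suffices for every data length. If, in addition, the initial trajectory is noise-free and $L$ is even, the optimum is exactly $L/2+1$. For arbitrary $\lambda$ and $q$, no second-order cone reformulation exists once $T_{\rm ini},N\ge4$.

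When offline and online noise have separate positive energy bounds, the upper bounds persist for two or more outputs. With one output, $T_{\rm ini}\ge17$ and $N\ge T_{\rm ini}+2$, there is no exact semidefinite reformulation of any size, and relative accuracy $\varepsilon$ requires size at least proportional to $\log(1/\varepsilon)$.

## I. Introduction

A sufficiently rich record of a linear time-invariant system spans all of its short trajectories [1]. DeePC [2] uses this fact to replace the model in predictive control by Hankel matrices of measured data. When the data are noisy, the optimization has to be protected against errors in these matrices.

Huang, Zhen, Lygeros and Dörfler [3] do so with a min-max problem, whose value they show to control the realized cost. They reformulate it for four uncertainty sets. Only their *structured* set respects the Hankel pattern of the noise, and only this set leads to a semidefinite program, obtained by the method of [4]. In their case study it takes 4.3 s to solve, against at most 0.11 s for the other sets. They also show that second-order cones suffice if the offline data are noise-free.

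This leaves two questions. Are large semidefinite constraints necessary when the offline data are noisy? And can the single ball that contains both offline and online noise be replaced by one bound for each? The second model is natural because the two signals come from different experiments.

The closest earlier work concerns lifts of convex sets. Gouveia, Parrilo and Thomas [5] related lifts to cone factorizations. Fawzi [6] and Averkov [7] derived lower bounds on block sizes, in particular for cones of nonnegative polynomials. Scheiderer [8] found the first convex semialgebraic sets without a semidefinite lift; see also [9]. On the positive side, Beck [10] showed that matrix variables can make semidefinite relaxations exact under several quadratic constraints. Problems with two such constraints can be solved to any accuracy in polynomial time [11], and their relaxations continue to be strengthened [12]. In data-driven control, separately bounded noise sources have been treated by outer approximation [13].

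These results do not settle the two questions. The robust cost involves only Toeplitz quadratic forms, so it offers $L$ quadratic parameters rather than $L(L+1)/2$, and an obstruction has to be found inside this small family.

Table I summarizes our answers. The block-size bound locates a cone of trigonometric polynomials in the robust cost and applies Averkov's Ramsey argument to a limit of its slack matrices. The nonexistence result follows Scheiderer's local approach. Its new step shows that Toeplitz forms cut arbitrarily small copies of a fixed curve out of the set of worst-case directions.

**Table I.** Smallest possible order of the largest LMI, under Assumption 1.

| Noise bounds | Conditions | Order |
|---|---|---|
| Joint | $\lambda=q$, no online noise, $L$ even | exactly $L/2+1$ |
| Joint | $\lambda=q$ | between $\lfloor L/2\rfloor+1$ and $\lceil L/2\rceil+T_{\rm ini}+1$ |
| Joint | any $\lambda,q$ | between $\lfloor\min(T_{\rm ini},N)/2\rfloor+1$ and $L+1$ |
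| Separate | at least two outputs | at most $L+1$ |
| Separate, positive | one output, $T_{\rm ini}\ge17$, $N\ge T_{\rm ini}+2$ | no reformulation |

Section II fixes the setting. Section III constructs reformulations with small blocks, and Section IV proves the lower bounds. Section V treats separate noise bounds, and Section VI concludes.

## Notation

Coordinates are numbered from zero. A vector $z$ is identified with the polynomial $z(\zeta)=\sum_tz_t\zeta^t$, and $z\cdot h$ denotes the product of polynomials. Toeplitz matrices and LMIs are real symmetric. We write $\mathcal Q_n$ for the space of functions $z^\top Sz+c^\top z+c_0$ on $\mathbb R^n$ with $S$ Toeplitz. A *quadratic* is a polynomial of degree at most two.

## II. Robust DeePC and Its Reformulations

### A. Review of the Robust Cost

Let $k=T_{\rm ini}\ge1$ be the length of the initial trajectory, $N\ge1$ the horizon, and $L=k+N$. A record of length $T$ with $p$ outputs gives Hankel matrices of depth $L$ with $H_c=T-L+1$ columns. Their past and future parts are $\hat U_{\rm P},\hat Y_{\rm P},\hat U_{\rm F},\hat Y_{\rm F}$.

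**Assumption 1.** The inputs are known exactly, $H_c\ge L$, the tracking weight is $Q=qI$ with $q>0$, and the penalty on the initial outputs is $\lambda>0$.

This holds in the simulations of [3] and is assumed throughout. Nothing else is required of the plant or the data.

Arrange output signals as matrices with one column per channel. For $g\in\mathbb R^{H_c}$, let $e\in\mathbb R^{L\times p}$ be the residual ${\rm col}(\hat Y_{\rm P}g-\hat y_{\rm ini},\hat Y_{\rm F}g-r)$ so arranged. Define $M(g)\in\mathbb R^{L\times T}$ by $M(g)^\top z=g\cdot z$. Then $M(g)\xi$ is the Hankel matrix of $\xi\in\mathbb R^T$ applied to $g$. Put
$$\Omega={\rm diag}(\lambda I_k,qI_N),\quad E={\rm col}(I_k,0),\quad \Pi=EE^\top,\quad G(g)=M(g)M(g)^\top .$$
The matrix $G(g)$ is Toeplitz, and it is positive definite for $g\neq0$. The robust cost is the convex function
$$J(g,e)=J_u(g)+\max_{(\xi,\eta)\in\mathcal D}\big\|\Omega^{1/2}\big(e+\alpha M(g)\xi-\beta E\eta\big)\big\|_F^2, \tag{1}$$
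where $J_u(g)=\|\hat U_{\rm F}g\|_R^2+\lambda_u\|\hat U_{\rm P}g-\hat u_{\rm ini}\|^2$. Here $\xi\in\mathbb R^{T\times p}$ and $\eta\in\mathbb R^{k\times p}$ are the offline and online noise, with levels $\alpha>0$ and $\beta\ge0$. We consider
$$\mathcal D_{\rm joint}=\{\|\xi\|_F^2+\|\eta\|_F^2\le1\},\qquad \mathcal D_{\rm sep}=\{\|\xi\|_F\le1,\ \|\eta\|_F\le1\}.$$
The first is the set of [3, Example 1]. Robust input/output constraints are conic quadratic for both sets and can be appended separately.

### B. Exact Reformulations

An *exact reformulation* of $J$ is a finite system of LMIs, affine in $(g,\hat u_{\rm ini},\hat y_{\rm ini},r,\tau)$ and in auxiliary variables, that is solvable in the auxiliary variables if and only if $J\le\tau$. Its coefficients may depend arbitrarily on the offline data, the weights and the noise levels. Its *block order* is the largest order of its LMIs.

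Second-order cone constraints have block order two [7, Prop. 7]. A reformulation of $\sqrt J$ gives one of $J$ after adding a $2\times2$ block. The conic quadratic and semidefinite programs of [3] are therefore reformulations of their respective costs in this sense.

For lower bounds we fix $\hat u_{\rm ini}=0$ and use $(g,e)$ as coordinates. We need the following form of the factorization theorem of [5].

**Lemma 1.** *Let a nonempty set $\mathcal C$ be the projection of a system of LMIs, and let $\mathcal K$ be the product of their semidefinite cones and one half-line. Let $(\ell_z)_{z\in Z}$ be a semialgebraic family of affine functions that are nonnegative on $\mathcal C$. Then $\ell_z(x)=\langle A(x),B(z)\rangle$ for maps $A:\mathcal C\to\mathcal K$ and $B:Z\to\mathcal K$, with $B$ semialgebraic.*

*Proof.* Write the system as $\mathcal L(x,y)\succeq0$. Restrict $(x,y)$ to the affine hull of the feasible set, and each block to its range at a relative interior point. The system is now strictly feasible. Duality gives $B=(B',b')\in\mathcal K$ with
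$$\ell_z(x)=\langle\mathcal L(x,y),B'\rangle+b' \tag{2}$$
on that hull. Choose $B$ semialgebraically in $z$, and let $A(x)=(\mathcal L(x,y),1)$ for any feasible $y$. ∎

## III. Reformulations with Small Blocks

**Theorem 1.** *Let $\mathcal D=\mathcal D_{\rm joint}$, or let $\mathcal D=\mathcal D_{\rm sep}$ and $p\ge2$. Then $J$ has an exact reformulation with at most $T+2$ second-order cone constraints and*

*(a) $p$ LMIs of order $L+1$; or*

*(b) if $\lambda\ge q$, $2p$ LMIs of order at most $\lceil L/2\rceil+k+1$; or*

*(c) if $\lambda=q$ and $\beta=0$, $2p$ LMIs of order at most $\lceil L/2\rceil+1$.*

*Proof.* We first show that the maximum in (1) equals its Lagrange dual, with the dual attained. For $\mathcal D_{\rm joint}$ this is the S-lemma. For $\mathcal D_{\rm sep}$ it is a case of Beck's result [10], and we include the argument.

Put $\Xi={\rm col}(\xi,\eta)$ and relax $\Xi\Xi^\top$ to $\Xi\Xi^\top+W$ with $W\succeq0$. The relaxation is a compact, strictly feasible semidefinite program with the same dual. Take an optimal pair $(\Xi,W)$. With $\Xi$ and the two constraint values fixed, $W$ can be chosen of rank at most one [14]. Write $W=ww^\top$, and suppose $w\ne0$.

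For $y\in\mathbb R^p$, the objective and the two constraints at $\Xi+wy^\top$ differ from their relaxed values by linear forms in $(y,\|y\|^2-1)\in\mathbb R^{p+1}$. Since $p\ge2$, the two constraint forms vanish on a line through the origin. This line is not the last axis, because their last coefficients sum to $\|w\|^2$. It therefore meets the paraboloid $\{(y,\|y\|^2-1)\}$ on both sides of the origin. At one of these two points the objective does not decrease, so the relaxation is exact.

The Lagrangian separates over the columns $e_j$ of $e$. By Schur complements, $J\le\tau$ holds if and only if there are $\mu_1,\mu_2,t_j\ge0$ with
$$J_u(g)+\mu+\sum_jt_j\le\tau,\qquad \Omega^{-1}-\frac{\alpha^2G(g)}{\mu_1}-\frac{\beta^2\Pi}{\mu_2}\succeq\frac{e_je_j^\top}{t_j}\quad\text{for all }j. \tag{3}$$
Here $\mu=\mu_1=\mu_2$ for $\mathcal D_{\rm joint}$, and $\mu=\mu_1+\mu_2$ for $\mathcal D_{\rm sep}$. A denominator may vanish only with its numerator, and then the fraction is zero.

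Let $\zeta_l$ run over the $T$-th roots of unity. Since $\deg(g\cdot z)<T$, Parseval's identity gives $G(g)=\sum_l|g(\zeta_l)|^2\Theta_l$, where $\Theta_l\succeq0$ is the Toeplitz matrix of the form $|z(\zeta_l)|^2/T$. The matrix inequalities in (3) are thus equivalent to the existence of $w_l,v\ge0$ with
$$\alpha^2|g(\zeta_l)|^2\le\mu_1w_l,\quad \beta^2\le\mu_2v,\quad \begin{bmatrix}\Omega^{-1}-\sum_lw_l\Theta_l-v\Pi&e_j\\ e_j^\top&t_j\end{bmatrix}\succeq0. \tag{4}$$
This proves (a).

For $\lambda\ge q$, put $S=I/q-\sum_lw_l\Theta_l$ and $\kappa=v+1/q-1/\lambda\ge0$. The LMI in (4) is equivalent to
$$\begin{bmatrix}S&F\\F^\top&Y\end{bmatrix}\succeq0,\qquad F=[\kappa E\ \ e_j],\quad Y={\rm diag}(\kappa I_k,t_j).$$
A Toeplitz matrix commutes with the reversal of coordinates. In a fixed orthonormal basis of even and odd vectors we therefore have $S={\rm diag}(S_+,S_-)$, with orders $\lceil L/2\rceil$ and $\lfloor L/2\rfloor$ [15]. Split $F$ accordingly. By Schur complements, the last LMI holds if and only if $Y=Y_++Y_-$ with
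$$\begin{bmatrix}S_\pm&F_\pm\\F_\pm^\top&Y_\pm\end{bmatrix}\succeq0 .$$
This proves (b). In case (c), take $v=\kappa=0$ and delete the zero rows and columns. ∎

## IV. Lower Bounds on the Block Order

**Theorem 2.** *Let $\mathcal D=\mathcal D_{\rm joint}$ and*
$$n=\begin{cases}k&\text{if }\lambda>q,\\ N&\text{if }\lambda<q\text{ and }\beta=0,\\ L&\text{otherwise.}\end{cases}$$
*Every exact reformulation has block order at least $\lfloor n/2\rfloor+1$. In particular, there is no second-order cone reformulation if $k,N\ge4$.*

Together with Theorem 1, this gives the first three rows of Table I.

**Example 1.** The case study of [3] has two inputs, $p=2$, $T=120$, $k=5$, $N=25$ and $\lambda=q$. The LMI of [3, Prop. IV.5] has order $1+250+120=371$ after the input noise is removed. Theorem 1 replaces it by four LMIs of order 21 and second-order cones. By Theorem 2, no number of LMIs of order 15 suffices.

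### A. Linearization of the Robust Cost

Let $p=1$. Dualizing the norm in (1) gives
$$J=\max_{z^\top\Omega^{-1}z=1}J_z,\qquad J_z(g,e)=J_u(g)+\big(e^\top z+\sigma(g,z)\big)^2, \tag{5}$$
where
$$\sigma_{\rm joint}=\big(\alpha^2z^\top G(g)z+\beta^2z^\top\Pi z\big)^{1/2},\qquad \sigma_{\rm sep}=\alpha\big(z^\top G(g)z\big)^{1/2}+\beta\big(z^\top\Pi z\big)^{1/2}.$$

Call $g^0$ *regular* if the derivative of $G$ at $g^0$ maps onto the Toeplitz matrices. At $(1,0,\dots,0)$ we have $G=I$, and the derivative has first row $(2\dot g_0,\dot g_1,\dots,\dot g_{L-1})$. By the inverse function theorem, every positive multiple of a Toeplitz matrix close to $I$ equals $G(g^0)$ for a regular $g^0$.

**Lemma 2.** *Suppose $J$ has an exact reformulation, with cone $\mathcal K$ as in Lemma 1. Let $g^0$ be regular and let $Z$ be the set of maximizers in (5) at $\omega^0=(g^0,0)$. For $\mathcal D_{\rm sep}$, assume that $z^\top G(g^0)z$ is constant on $Z$. Then there is a semialgebraic $B:Z\to\mathcal K$ such that every $f\in\mathcal Q_L$ that is positive on $Z$ satisfies $f|_Z=\langle A_f,B(\cdot)\rangle$ for some $A_f\in\mathcal K$.*

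*Proof.* For $z\in Z$ and $d=(\dot g,\dot e)$,
$$\nabla J_z(\omega^0)^\top d=\nabla J_u(g^0)^\top\dot g+c_1\,z^\top\dot e+c_2\,z^\top\big(DG(g^0)\dot g\big)z ,$$
with $c_1,c_2>0$ independent of $z$. By Danskin's theorem, the directional derivative $J'(\omega^0;d)$ is the maximum of this expression over $Z$. Convexity of $J$ makes
$$\ell_z(\omega,\tau)=\tau-J(\omega^0)-\nabla J_z(\omega^0)^\top(\omega-\omega^0)$$
nonnegative on the epigraph. Apply Lemma 1 to this family.

By regularity, there is $(d,\dot\tau)$, depending linearly on $f$, with $\dot\tau-\nabla J_z(\omega^0)^\top d=f(z)$ on $Z$. Then $\dot\tau-J'(\omega^0;d)=\min_Zf>0$. For small $t>0$ the point
$$\big(\omega^0+td,\ J(\omega^0)+t\dot\tau\big) \tag{6}$$
thus lies strictly above the graph of $J$. The value of $\ell_z$ there is $tf(z)$. ∎

### B. Proof of Theorem 2

By (3), setting all columns of $e$ but one to zero gives the single-output cost. So let $p=1$. Put $m=\lfloor n/2\rfloor$, which we may assume positive, and suppose that a reformulation has block order at most $m$.

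*1) The maximizers.* Take $g^0=(t,0,\dots,0)$ with $t>0$. The set $Z$ is determined by comparing $\lambda(\alpha^2t^2+\beta^2)$ with $q\alpha^2t^2$. If the first is larger, $Z$ is a sphere in the past coordinates. If the second is larger, it is a sphere in the future coordinates. If they are equal, it is the whole ellipsoid in (5).

Except when $\lambda=q$ and $\beta>0$, we can therefore make $Z$ the boundary of a centered ellipsoid in $n$ consecutive coordinates. Identify these with $\mathbb R^n$. Lemma 2 gives:

> (F) For finitely many $f_j\in\mathcal Q_n$ positive on $Z$ and finitely many $h_I\in Z$, the matrix $(f_j(h_I))$ has the form $(\langle A_j,B_I\rangle)$ with $A_j,B_I\in\mathcal K$.

In the remaining case, write $J^\beta$ for the cost. Since $J^{t\beta}(tg,te)=t^2J^\beta(g,e)$, every positive $\beta$ admits a reformulation with the same $\mathcal K$. Moreover $J^\beta\downarrow J^0$ as $\beta\downarrow0$. Take $Z$, the functions $\ell_z$ and the finitely many points (6) belonging to $J^0$. For small $\beta$, the epigraph of $J^\beta$ contains these points, and the $\ell_z$ are nonnegative on it. Lemma 1 gives (F) again.

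*2) A limit of slack matrices.* Fix a large integer $j_0$. For $j\in\{1,\dots,j_0\}$ and each $m$-element subset $I$ of this set, define
$$W_{j,I}=\prod_{t\in I}(j-t)^2,\qquad P_I(x)=x^m-\prod_{t\in I}(x-t).$$
For $h\in\mathbb R^n$ put $\hat h(\theta)=\sum_th_t\exp({\rm i}(2t-2m+1)\theta)$. Vectors supported on the first $2m$ coordinates give exactly the functions
$$\cos\theta\,P(\sin^2\theta)+{\rm i}\sin\theta\,\tilde P(\sin^2\theta)$$
with $P,\tilde P$ real of degree less than $m$. For small $\delta>0$, define $h_I$ by
$$\hat h_I(\theta)=\kappa\,\delta^{2m-2}\cos\theta\,P_I(\delta^{-2}\sin^2\theta)+{\rm i}\,\gamma_I\sin^{2m-1}\theta .$$
The first term has coefficients $O(\kappa)$, uniformly in $\delta$. Fix $\kappa>0$ so small that it lies inside the ellipsoid. Then choose $\gamma_I$, bounded as $\delta\to0$, so that $h_I\in Z$. With $\theta_j=\arcsin(\delta\sqrt j)$, set
$$f_j(h)=\big|\hat h(\theta_j)-\kappa\,\delta^{2m-2}j^m\cos\theta_j\big|^2+\delta^{4m-2}.$$
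These functions are positive, belong to $\mathcal Q_n$, and satisfy
$$f_j(h_I)=\kappa^2\delta^{4m-4}\big(W_{j,I}+O(\delta^2)\big).$$

By (F), $W$ is a limit of matrices $(\langle A_j,B_I\rangle)$. A blockwise congruence makes $\sum_jA_j$ an orthogonal projector, and we may compress each $B_I$ to its range. Then the $A_j$ are bounded, and ${\rm tr}\,B_I$ is a column sum, hence bounded. A subsequence converges, so $W_{j,I}=\langle A_j,B_I\rangle$ with factors in $\mathcal K$.

*3) Averkov's argument [7].* For each block $l$ and index set $I$, let $V_l(I)$ be the sum of the ranges of the $l$-th blocks of $A_j$, $j\in I$. For $j_0$ large, Ramsey's theorem gives a set $\Lambda$ of $m+1$ indices such that, for $I\subseteq\Lambda$, the dimension of $V_l(I)$ depends only on $l$ and $|I|$.

For fixed $l$, these $m+2$ dimensions are nondecreasing and lie in $\{0,\dots,m\}$. Two consecutive ones coincide, say for cardinalities $d$ and $d+1$. Exchanging one element of a $d$-element subset then leaves $V_l$ unchanged. Hence every such subset spans $V_l(\Lambda)$, and so does every $m$-element subset.

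Take $j\in\Lambda$ and $I=\Lambda\setminus\{j\}$. Since $W_{t,I}=0$ for $t\in I$, the $l$-th block of $B_I$ annihilates $V_l(I)=V_l(\Lambda)$, for every $l$. Thus $W_{j,I}=0$, a contradiction. ∎

## V. Separate Bounds on Offline and Online Noise

Theorem 1 handles $\mathcal D_{\rm sep}$ when there are at least two outputs. This restriction cannot be removed by any other construction.

**Theorem 3.** *Let $\mathcal D=\mathcal D_{\rm sep}$, $p=1$, $\beta>0$, $k\ge17$ and $N\ge k+2$.*

*(a) The cost $J$ has no exact reformulation.*

*(b) There is $c_0>0$, depending only on the problem data, with the following property. If $0<\varepsilon<1$, $J\le\tilde J\le(1+\varepsilon)J$, and $\tilde J$ has an exact reformulation whose LMIs have $s$ entries in total, then $s\ge c_0\log(1/\varepsilon)$.*

We prove (a) here and (b) in the Appendix. For $h\in\mathbb R^k$ put
$$\rho_j(h)=\sum_th_th_{t+j},\qquad \rho=(\rho_0-1,\ \rho_2),\qquad X=\{h:\rho(h)=0\}.$$

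### A. The Set of Worst-Case Directions

**Lemma 3.** *Under the hypotheses of Theorem 3, there is a $g^0$ satisfying the conditions of Lemma 2 for which $Z$ is the image of $X$ under an injective linear map. Every element of $\mathcal Q_k$ is the pullback of an element of $\mathcal Q_L$ under this map.*

*Proof.* Fix $\nu$ with $\max\{0,1/q-1/\lambda\}<\nu<1/q$, and put $\kappa=\nu-1/q+1/\lambda>0$. For $0<\gamma<1/2$ let
$$\phi(\zeta)=1+\gamma\zeta^k(1+\zeta^2).$$
Let $S$ be the Toeplitz matrix for which $z^\top Sz$ is the mean of $|z/\phi|^2$ on the unit circle.

The function $z/\phi$ is analytic on the closed disc and has the same first $k$ coefficients as $z$. Hence $z^\top Sz\ge z^\top\Pi z$, with equality exactly when $z=\phi\cdot h$ for some $h\in\mathbb R^k$. All such products lie in $\mathbb R^L$ because $N\ge k+2$.

The matrix $P=I/q-\nu S$ tends to $(1/q-\nu)I$ as $\gamma\to0$, and
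$$\Omega^{-1}-P-\kappa\Pi=\nu(S-\Pi)\succeq0 .$$
Put $\kappa_0=1/\lambda+2\gamma^2/q>\kappa$. For small $\gamma$ there is a regular $g^0$ with $\alpha^2G(g^0)=(\beta/\kappa)^2(\kappa_0-\kappa)P$. If $z^\top\Omega^{-1}z=1$, the Cauchy–Schwarz inequality gives
$$\frac\kappa\beta\,\sigma_{\rm sep}(g^0,z)=\sqrt{(\kappa_0-\kappa)\,z^\top Pz}+\kappa\sqrt{z^\top\Pi z}\le\sqrt{\kappa_0\,z^\top(P+\kappa\Pi)z}\le\sqrt{\kappa_0}.$$
Both inequalities are equalities exactly when $z=\phi\cdot h$ and $\kappa_0z^\top\Pi z=1$. For $z=\phi\cdot h$ we have
$$z^\top\Pi z=\rho_0(h),\qquad z^\top\Omega^{-1}z=\kappa_0\rho_0(h)+(2\gamma^2/q)\rho_2(h).$$
Therefore $Z=\{\phi\cdot h/\sqrt{\kappa_0}:h\in X\}$, and $z^\top Pz=1-\kappa/\kappa_0$ is constant on $Z$.

Affine functions of $h$ are pullbacks by injectivity. A Toeplitz form in $h$ is the mean of $w|h|^2$ on the circle for a real even function $w$. It is the pullback of the Toeplitz form with symbol $\kappa_0w/|\phi|^2$. ∎

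### B. A Curve without Quadratic Certificates

For $\bar a>1$ and $x=(a,b,c)\in\mathbb R^3$, let
$$\chi(x)=\big(c^2+a^2/\bar a-a,\ \ a^2-b^2-1\big),\qquad \Gamma=\{x:\chi(x)=0\}.$$
The curve $\Gamma$ is compact, and $a$ ranges over $[1,\bar a]$ on it. The second part of the next lemma is an elementary instance of Scheiderer's observation that sum-of-squares degrees grow on degenerating curves of genus one [16].

**Lemma 4.** *On $\mathbb R^3$ we have $8\|\chi\|^2+a-\frac12\ge\frac14$. For sufficiently large $\bar a$, the function $a-\frac12$ is not a uniform limit on $\Gamma$ of sums of squares of quadratics.*

*Proof.* The inequality is clear for $a\ge3/4$. For $|a|\le3/4$ it follows from $|\chi_2|\ge7/16$. For $a\le-3/4$ it follows from $\chi_1\ge|a|$.

Every sum of squares of quadratics can be written with ten terms, and quadratics restricted to $\Gamma$ form a finite-dimensional space. A uniform limit of such sums is therefore again such a sum on $\Gamma$.

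Suppose $a-\frac12$ is such a sum. Eliminate $b^2$ and $c^2$ using $\chi=0$, and average over the signs of $b$ and $c$. This gives a polynomial identity
$$a-\tfrac12=\pi_0+(a^2-1)\pi_1+a(1-a/\bar a)\pi_2+(a^2-1)\,a(1-a/\bar a)\pi_3,$$
where the $\pi_i(a)$ have degree at most four and are nonnegative on $\mathbb R$. Each of the four terms lies between $0$ and $a$ on $[1,\bar a]$.

If this happens for arbitrarily large $\bar a$, the $\pi_i$ are bounded on $[2,3]$, and a subsequence converges. In the limit, $0\le(a^2-1)\pi_1\le a$ on $[1,\infty)$, so $\pi_1=0$. Evaluating the limiting identity at $a=0$ gives $-\frac12=\pi_0(0)\ge0$, a contradiction. ∎

Fix such an $\bar a$ from now on.

### C. Small Copies of the Curve

Let $h^0=\zeta^5\in X$. The gradients of $\rho_0$ and $\rho_2$ are independent there, so $X$ is a smooth manifold near $h^0$.

**Lemma 5.** *There is a neighborhood $U$ of $h^0$ in $X$ such that, for all $h\in U$ and all small $\delta>0$, there exist an affine map $\iota:\mathbb R^3\to\mathbb R^k$ and an $f\in\mathcal Q_k$ with these properties:*

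*(i) $\iota(\Gamma)$ lies in $X$, within distance $O(\delta)$ of $h$;*

*(ii) $f$ has coefficients $O(1)$, and $f\ge\delta^4/4$ on $X$;*

*(iii) $f(\iota(x))=\delta^4(a-\frac12)$.*

*All bounds are uniform in $h$.*

*Proof.* Put $d=k-3\ge14$. Let $v$ range over real polynomials of degree $d$ with $v_j=v_{d-j}$, and let $v^0=1+\zeta^d$. For $C\in\mathbb R^{3\times3}$ and $D\in\mathbb R^{2\times2}$ define
$$\Psi(h,v,C,D)=\Big(x\mapsto D\big[\rho(h+v\cdot(Cx))-\rho(h)\big]\Big).$$
This is a pair of quadratics on $\mathbb R^3$ without constant terms. At $(h^0,v^0,I,I)$ it equals $(2\|x\|^2,2x_0x_2)$. We claim that the derivative in $(v,C,D)$ is onto at this point.

A variation $\dot v$ changes the two linear parts by
$$2(\dot v_5x_0+\dot v_4x_1+\dot v_3x_2),\qquad (\dot v_3+\dot v_7)x_0+(\dot v_2+\dot v_6)x_1+(\dot v_1+\dot v_5)x_2 .$$
Since $d\ge14$, the coefficients $\dot v_1,\dots,\dot v_7$ are free. Thus both linear parts are arbitrary.

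Variations of $C$ and $D$ change only the quadratic parts. After diagonalizing and scaling, these are $(I,\Delta)$ with $\Delta={\rm diag}(1,0,-1)$. Their variations are
$$\big(Y+Y^\top+d_1I+d_2\Delta,\ \ \Delta Y+Y^\top\Delta+d_3I+d_4\Delta\big)$$
with $Y$ and $d_i$ free. The off-diagonal entries are arbitrary because $\Delta$ has distinct eigenvalues. The first diagonal is arbitrary through the diagonal of $Y$. The second diagonal minus $\Delta$ times the first is $d_3I+(d_4-d_1)\Delta-d_2\Delta^2$, which is also arbitrary. This proves the claim.

Now let
$$C^0(a,b,c)=\Big(\frac{a+b}{2\sqrt{\bar a}},\ c,\ \frac{a-b}{2\sqrt{\bar a}}\Big),\qquad D^0=\begin{bmatrix}1/2&1\\0&2\bar a\end{bmatrix}.$$
Then $\Psi(h^0,v^0,C^0,D^0)$ is the quadratic part of $\chi$. The derivative is still onto, since $C^0$ and $D^0$ are invertible.

Fix $x_*\in\Gamma$. The pair $\delta^2\chi(x_*+x/\delta)$ has no constant terms and tends to the quadratic part of $\chi$ as $\delta\to0$. By the implicit function theorem, for $h\in X$ near $h^0$ and small $\delta$, this pair equals $\Psi(h,v,C,D)$ for some $(v,C,D)$ in a small fixed neighborhood of $(v^0,C^0,D^0)$. Set
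$$\iota(x)=h+\delta\,v\cdot\big(C(x-x_*)\big).$$
Since $\rho(h)=0$,
$$D\rho(\iota(x))=\delta^2\chi(x), \tag{7}$$
which gives (i).

The roots $\zeta_j$ of $v$ are simple and close to those of $v^0$. They are permuted by $\zeta\mapsto1/\bar\zeta$, so each lies on the unit circle. Hence $\sum_j|w(\zeta_j)|^2$ is a positive semidefinite *Toeplitz* form on $\mathbb R^k$, with kernel $v\cdot\mathbb R^3$. Its nonzero eigenvalues stay bounded away from zero for $v$ near $v^0$.

For $w\in\mathbb R^k$, define $x(w)$ so that $\iota(x(w))$ is the orthogonal projection of $w$ onto $\iota(\mathbb R^3)$. Let $a(w)$ be its first coordinate, and set
$$f(w)=K\sum_j|(w-h)(\zeta_j)|^2+\delta^4\big(a(w)-\tfrac12\big).$$
Then $f\in\mathcal Q_k$ and (iii) holds. The coefficients are bounded because those of $a(\cdot)$ are $O(1/\delta)$.

For $w\in X$, equation (7) and $\rho(w)=0$ give $\delta^2\|\chi(x(w))\|=O\big({\rm dist}(w,\iota(\mathbb R^3))\big)$. For a large constant $K$, the first term of $f$ is therefore at least $8\delta^4\|\chi(x(w))\|^2$. Lemma 4 gives (ii). ∎

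### D. Proof of Theorem 3(a)

Suppose an exact reformulation exists. By Lemmas 2 and 3, there is a semialgebraic $B:X\to\mathcal K$ such that every $f$ of Lemma 5 satisfies
$$f=\|A_f^{1/2}B^{1/2}\|_F^2\quad\text{on }X .$$
The semialgebraic map $B^{1/2}$ is $C^3$ on some nonempty open $U'\subseteq U$. Fix $h\in U'$. Let $\psi$ be a vector whose components form a basis of the span of the entries of $B^{1/2}$ on $U'$.

For the functions $f$ belonging to $h$ and $\delta$, we obtain $f=\|Y_\delta\psi\|^2$ on $U'$ with square matrices $Y_\delta$. These are bounded, because $f$ is bounded and finitely many values of $\psi$ form a basis.

Extend $\psi$ to a $C^3$ map near $h$ in $\mathbb R^k$, and let $\bar\psi$ be its second-order Taylor polynomial at $h$. By (i) and (iii), uniformly for $x\in\Gamma$,
$$\sqrt{a-\tfrac12}=\delta^{-2}\big\|Y_\delta\psi(\iota(x))\big\|=\big\|\delta^{-2}Y_\delta\bar\psi(\iota(x))\big\|+O(\delta). \tag{8}$$
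The last vector consists of quadratics in $x$, because $\iota$ is affine. Letting $\delta\to0$ contradicts Lemma 4. ∎

## VI. Conclusions

For exact inputs and scalar output weights, the semidefinite blocks of Hankel-structured robust DeePC under a joint noise bound need not grow with the data length. With the equal weights used in [3], they can be reduced to about half the Hankel depth plus $T_{\rm ini}$, and they cannot go below half the depth. Separate offline and online bounds admit the same reformulations for two or more outputs. For one output, $T_{\rm ini}\ge17$ and $N\ge T_{\rm ini}+2$, they admit none.

We have not closed the gaps in Table I, the widest of which occurs for $\lambda>q$. The single-output case with shorter horizons and the sharpness of Theorem 3(b) are also not settled here.

## Appendix: Proof of Theorem 3(b)

We make (8) quantitative. Implied constants depend only on the problem data.

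*1) Factorization.* The functions $\ell_z$ of Lemma 2 are nonnegative on the epigraph of $\tilde J$. The supremum of $J(\omega^0+d)-J(\omega^0)-J'(\omega^0;d)$ over $\|d\|\le t$ is $o(t)$ and semialgebraic in $t$. Hence it is $O(t^{1+c_3})$ for some $c_3>0$.

For $f$ from Lemma 5, take $t=\delta^{5/c_3}$ in (6). For small $\delta$, this point lies at least $t\delta^4/8$ above the graph of $J$. It belongs to the epigraph of $\tilde J$ whenever $\varepsilon\le\delta^{c_4}$, for a constant $c_4$. All such $f$ therefore factor through any choice of $B$ in (2).

*2) Complexity of $B$.* Write (2) as $\mathcal A(B)=\ell_h$, where $\mathcal A$ is linear and $\ell_h$ is quadratic in $h\in X$. Choose the solution of least norm in the cone. It is bounded in $h$, by evaluating (2) at a strictly feasible point.

Shrink $U$ so that it is a smooth graph over an open cube in $k-2$ of the coordinates, denoted by $y$. Choose a basis $\psi_j$ of the span of the entries of $B^{1/2}$ on $U$, and points $w_i\in U$, such that $(\psi_j(w_i))$ is the identity matrix and $|\psi_j|\le2$. By Cramer's rule, it suffices to take points that maximize the absolute evaluation determinant up to a factor two. There are at most $s+1$ basis functions, so $\|Y_\delta\|=O(\sqrt s)$.

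Our $B(h)$ is the limit, as $\vartheta\downarrow0$, of the minimizer of $\|\mathcal A(B)-\ell_h\|^2+\vartheta\|B\|^2$ over the cone. This minimizer is characterized by three conditions: $B=(VV^\top)^2$, the gradient equals $V'V'^\top$, and the gradient is orthogonal to $B$. Here $V,V'$ are block diagonal. Together these form one polynomial equation of bounded degree in $h$, $\vartheta$ and $O(s)$ further variables.

We use two consequences of effective quantifier elimination [17, Thm. 14.16], both for a bounded number of free variables. Eliminating $O(s)$ existential variables from one such equation gives $2^{O(s)}$ polynomials of degree $2^{O(s)}$. Eliminating a bounded number of further variables increases these numbers polynomially. The second step expresses the limit and the chart. Thus the graphs of the $\psi_j(y)$ are described by the signs of nonzero polynomials whose degrees sum to $2^{O(s)}$.

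*3) A ball of smoothness.* Let $\Phi(y,t)$ be the square-free part of the product of these polynomials and $(t-3)(t-4)$. Let $\Theta(y)\not\equiv0$ be the resultant of $\Phi$ and $\partial_t\Phi$ in $t$. Let $y^*$ maximize $|\Theta|$ on a fixed closed subcube.

Markov's inequality bounds the derivatives of order $j$ at $y^*$ by $O((\deg\Theta)^2)^j|\Theta(y^*)|$. So $\Theta$ has no zero in a complex ball of radius $\varrho=2^{-O(s)}$ about $y^*$. On this ball, the roots of $\Phi$ are distinct holomorphic functions.

Over the real points of the ball, each describing polynomial has constant sign on each real root and on each band that these roots delimit. Hence each $\psi_j$ coincides with one root, and this root omits the values 3 and 4. Schottky's theorem, applied on complex lines through $y^*$, bounds it by an absolute constant on the ball of radius $\varrho/2$. This use of omitted values follows [18]. By Cauchy's estimates, its second-order Taylor remainder is $O(\|y-y^*\|^3/\varrho^3)$ for $\|y-y^*\|\le\varrho/4$.

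*4) Conclusion.* Apply Lemma 5 at the point $h$ above $y^*$. The error in (8) is now $O(s\delta/\varrho^3)$. For some $\delta=2^{-O(s)}$ it is small enough to contradict Lemma 4. Therefore $\varepsilon>\delta^{c_4}=2^{-O(s)}$. ∎

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, 2005.

[2] J. Coulson, J. Lygeros, F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *Proc. ECC*, 2019.

[3] L. Huang, J. Zhen, J. Lygeros, F. Dörfler, "Robust data-enabled predictive control: Tractable formulations and performance guarantees," arXiv:2105.07199, 2021.

[4] L. El Ghaoui, H. Lebret, "Robust solutions to least-squares problems with uncertain data," *SIAM J. Matrix Anal. Appl.*, 1997.

[5] J. Gouveia, P. Parrilo, R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 2013.

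[6] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Math. Program.*, 2019.

[7] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM J. Appl. Algebra Geom.*, 2019; arXiv:1806.08656.

[8] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, 2018.

[9] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2," *Commun. Math. Phys.*, 2021.

[10] A. Beck, "Quadratic matrix programming," *SIAM J. Optim.*, 2007.

[11] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, 2016.

[12] S. Burer, K. Anstreicher, "Applications of the Lorentz positive cone in nonconvex quadratic optimization," arXiv:2609.32017, 2026.

[13] T. Kaminaga, H. Sasahara, "Convex reformulation of Minkowski-sum outer approximation for matrix ellipsoids in data-driven control," arXiv:2611.02553, 2026.

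[14] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, 1998.

[15] A. Cantoni, P. Butler, "Eigenvalues and eigenvectors of symmetric centrosymmetric matrices," *Linear Algebra Appl.*, 1976.

[16] C. Scheiderer, "Convex hulls of curves of genus one," *Adv. Math.*, 2011; arXiv:1003.4605.

[17] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[18] G. Binyamini, D. Novikov, "Complex cellular structures," *Ann. of Math.*, 2019.
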